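# Exact Convergence Factor and Tight Error Bounds for Wireless Federated Learning with Downlink-Uplink Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning (FL) over analog links, each device trains from a noisy copy of the global model, and the base station combines the results with weights that may be complex-valued. The existing convergence bound for this system assumes bounded gradients and model changes, and it never falls below the initial optimality gap. We remove these assumptions and derive a bound with the exact worst-case contraction factor, for any number of local steps. The factor depends on the beamformers only through the $\ell_1$ norm of the aggregation weights, which gives a necessary and sufficient condition for stable training. For time-invariant designs, we then determine the worst-case mean-square error after any number of rounds up to absolute constants. For balanced weights, we do the same for the long-run training loss. These results show that the existing design objective can select a divergent design, and that a sequence of convex programs finds a receive beamformer within a constant factor of optimal.**

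## I. Introduction

Federated learning (FL) lets devices train a common model while their data stay local [1]. When a base station (BS) serves as the coordinator, analog transmission allows the multiple access channel to add the local models [2], and beamforming improves the quality of this sum [3]. The price is that channel distortion enters every round. A beamforming design therefore needs an accurate account of how this distortion accumulates.

Convergence has been analyzed for a noisy downlink in [4], and for noise on both links in [5], [6]. The closest work to ours is by Zhang, Dong, Liang, Afana, and Ahmed [7], who model the full round trip with a multi-antenna BS. Their main result [7, Prop. 1] bounds the expected optimality gap for smooth, strongly convex losses. It covers the complex aggregation weights that arise when devices do not align their phases. However, its per-round factor is at least one throughout its range of learning rates [7, App. C], so for a fixed design the bound grows at least linearly with the number of rounds. It also assumes bounded gradients along the trajectory, which under strong convexity presupposes that training is stable.

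Uplink misalignment, phase noise, and channel estimation error are studied in [8]–[11], through estimators and upper bounds on the resulting error. To our knowledge, no existing result identifies the complex weights for which training is stable, or gives a matching lower bound for the system of [7].

Sharper results exist for error-free links with the ideal weights. Upper and lower bounds for local stochastic gradient descent (SGD) are developed in [12]–[15], and the exact fixed-point bias of local gradient steps on quadratic losses is obtained in [16]. These analyses treat aggregation as a convex combination, which it is not when the weights are complex.

### A. Contributions

We keep the system of [7] and replace its convergence bound by one that we prove to be tight.

- We bound the optimality gap for arbitrary time-varying complex weights (Proposition 1). No bound on gradients, model changes, or gradient divergence along the trajectory is needed. With $J$ local steps, learning rate $\eta$, curvature in $[\lambda,L]$, and weights $\rho$, the per-round factor is
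$$G=\frac{\|\rho\|_1+1}{2}(1-\eta\lambda)^J-\frac{\|\rho\|_1-1}{2}(1-\eta L)^J .$$
- We show that this factor is attained, which gives the exact stability region (Proposition 2). The key step is that $J$ gradient steps on a general loss stay in the same ball as they do on quadratic losses (Lemma 1).
- For time-invariant designs, we prove a lower bound that matches the upper bound at every horizon, up to absolute constants (Proposition 3). For balanced weights, we also determine the long-run training loss with no condition-number gap (Proposition 4).
- We show that minimizing the design objective of [7] can cause exponential divergence. We then give a receive beamformer with a constant-factor guarantee on the actual worst-case error (Corollary 2).

### B. Organization and Notation

Section II describes the system. Section III contains the convergence analysis, and Section IV applies it to beamforming. Section V concludes, and the main proofs are in the appendices.

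*Notation:* For even $D$, we identify $\mathbb R^D$ with $\mathbb C^{D/2}$, taking the two halves of a vector as its real and imaginary parts. Thus $\langle x,y\rangle=\mathrm{Re}\{x^{\mathsf H}y\}$. Complex conjugation is written $z^*$. The symbol $O(\cdot)$ hides only absolute constants.

## II. System Model

### A. FL System

There are $K$ devices. Device $k$ holds a fraction $\pi_k>0$ of the data and has local loss $F_k:\mathbb R^D\to\mathbb R$. The global loss $F=\sum_k\pi_kF_k$ has minimizer $\theta^\star$ and minimum $F^\star$.

### B. Downlink-Uplink Analog Transmission

We use the model of [7]. In round $t$, device $k$ has downlink and uplink channels $\mathbf h_{k,t},\mathbf g_{k,t}\in\mathbb C^N$ and power scaling factor $p_{k,t}$. The BS uses beamformers $\mathbf w^{\rm dl}_t$ and $\mathbf w^{\rm ul}_t$. With receive beamforming only, the effective uplink channel is
$$\alpha_{k,t}=\sqrt{p_{k,t}}\,(\mathbf w^{\rm ul}_t)^{\mathsf H}\mathbf g_{k,t}.$$
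With joint transmit-receive beamforming, $\alpha_{k,t}$ is the modulus of this number. The aggregation weights are $\rho_{k,t}=\alpha_{k,t}/\sum_i\alpha_{i,t}$, so $\sum_k\rho_{k,t}=1$.

One round consists of broadcast, local training, and aggregation:
$$\begin{aligned}
\theta^0_{k,t}&=\theta_t+n^{\rm dl}_{k,t},\\
\theta^{n+1}_{k,t}&=\theta^n_{k,t}-\eta_t\big(\nabla F_k(\theta^n_{k,t})+\zeta^n_{k,t}\big),\qquad 0\le n<J,\\
\theta_{t+1}&=\sum_k\rho_{k,t}\theta^J_{k,t}+n^{\rm ul}_t .
\end{aligned}\tag{1}$$
Here $\zeta^n_{k,t}$ is the mini-batch gradient error. The receiver noises are independent, white, circularly symmetric Gaussian vectors with
$$s_{k,t}^2\triangleq\mathbb E\|n^{\rm dl}_{k,t}\|^2=\frac{D\sigma_{\rm d}^2}{2|(\mathbf w^{\rm dl}_t)^{\mathsf H}\mathbf h_{k,t}|^2},\qquad
s_{{\rm u},t}^2\triangleq\mathbb E\|n^{\rm ul}_t\|^2=\frac{D\sigma_{\rm u}^2\|\mathbf w_t^{\rm ul}\|^2}{2|\sum_k\alpha_{k,t}|^2}.$$
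We take these quantities to be positive and finite. As in the analysis of [7], the channels, beamformers, and powers are treated as given, and expectations are over the receiver noise and the mini-batches. A design is *time-invariant* if $\eta_t$, $\rho_{k,t}$, $s_{k,t}$, and $s_{{\rm u},t}$ do not depend on $t$. We then drop this index.

## III. Convergence Analysis

We make three assumptions.

**Assumption 1.** Every $F_k$ is $L$-smooth and $\lambda$-strongly convex, with $\kappa\triangleq L/\lambda>1$.

**Assumption 2.** Mini-batches are drawn independently across devices and steps, and independently of the receiver noise. Given the past, $\zeta^n_{k,t}$ has mean zero and mean-square norm at most $\mu$.

**Assumption 3.** The vectors $d_k\triangleq\nabla F_k(\theta^\star)$ satisfy $\|d_k\|^2\le\delta$.

The first two correspond to Assumptions 1 and 2 of [7]. The third only names a constant, since it always holds for some $\delta$. Measuring heterogeneity at the optimum follows, for example, [12]. Note that $\sum_k\pi_kd_k=0$.

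Let $\varepsilon_t\triangleq(\mathbb E\|\theta_t-\theta^\star\|^2)^{1/2}$. Assumption 1 gives
$$\frac\lambda2\varepsilon_T^2\le\mathbb E[F(\theta_T)]-F^\star\le\frac L2\varepsilon_T^2. \tag{2}$$

### A. Upper Bound on Global Training Loss

We first examine local training in one round, omitting the index $t$. Define
$$a=1-\eta\lambda,\quad b=1-\eta L,\quad \gamma=\frac{a^J+b^J}{2},\quad \omega=\frac{a^J-b^J}{2},\quad [n]=\frac{a^n-b^n}{a-b}.$$

**Lemma 1.** Let $f$ be $L$-smooth and $\lambda$-strongly convex with $\nabla f(0)=0$, and let $0<\eta J\le1/L$. For arbitrary vectors $x_0,\xi_0,\dots,\xi_{J-1}$, set $x_{n+1}=x_n-\eta\nabla f(x_n)+\xi_n$ and
$$y_n^c=c^nx_0+\sum_{i<n}c^{n-1-i}\xi_i\quad(c\in\{a,b\}),\qquad z_n=\sum_{i<n}(ab)^{n-1-i}\frac{[i+1]}{[n]}\xi_i .$$
Then
$$\Big\|x_J-\frac{y_J^a+y_J^b}{2}\Big\|^2\le\Big\|\frac{y_J^a-y_J^b}{2}\Big\|^2+8\omega^2\sum_{n=1}^{J-1}\frac{a^{J-1-n}b^n}{[J]}\|z_n\|^2. \tag{3}$$
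In particular, $\|x_J-\gamma x_0\|\le\omega\|x_0\|$ when all $\xi_i=0$.

*Proof:* See Appendix A. ∎

For $J=1$, this is the classical sector bound on the gradient [17], [19]. Applying that bound $J$ times gives radius $a^J-(\frac{a+b}{2})^J$, which exceeds $\omega$ for $J\ge2$. To reach $\omega$, we use that all $J$ gradients come from one function. Combining convexity inequalities across iterates is the approach of [18], [19]. We are not aware of an earlier proof of (3).

Next we account for aggregation. Let $\beta_t=\sum_k|\rho_{k,t}|\ge1$, and define
$$\begin{aligned}
G_t&=\gamma_t+\omega_t\beta_t, &
\Lambda_t&=\eta_tJ\sqrt\delta\,\|\rho_t-\pi\|_1,\\
V_t&=s_{{\rm u},t}^2+\sum_k|\rho_{k,t}|^2(s_{k,t}^2+\eta_t^2J\mu),\qquad &
r_{k,t}^2&=s_{k,t}^2+9\eta_t^2(J-1)\big(\mu+(J-1)\delta\big).
\end{aligned}$$
For any set of devices $\mathcal A_t$, which is a free parameter of the analysis, let
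$$C_t=\Lambda_t+2\omega_t\sum_{k\in\mathcal A_t}|\rho_{k,t}|r_{k,t},\qquad H_t=V_t+G_t\omega_t\sum_{k\notin\mathcal A_t}|\rho_{k,t}|r_{k,t}^2 .$$

**Lemma 2.** Let Assumptions 1–3 hold and $0<\eta_tJ\le1/L$. If $\varepsilon_t\le X+\sqrt Y$ with $X,Y\ge0$, then
$$\varepsilon_{t+1}\le G_tX+C_t+\sqrt{G_t^2Y+H_t}.$$

*Proof:* See Appendix B. ∎

**Proposition 1.** Let Assumptions 1–3 hold, let $0<\eta_tJ\le1/L$ for all $t$, and put $\Pi_t=\prod_{i=t}^{T-1}G_i$. For any complex weights summing to one and any sets $\mathcal A_t$,
$$\sqrt{\tfrac2L\big(\mathbb E[F(\theta_T)]-F^\star\big)}\;\le\;\varepsilon_T\;\le\;\Pi_0\varepsilon_0+\sum_{t=0}^{T-1}\Pi_{t+1}C_t+\Big(\sum_{t=0}^{T-1}\Pi_{t+1}^2H_t\Big)^{1/2}. \tag{4}$$

*Proof:* Iterate Lemma 2 from $(X,Y)=(\varepsilon_0,0)$, and use (2). ∎

*1) Special case of phase-aligned weights:* Joint transmit-receive beamforming gives $\beta_t=1$, so every round contracts.

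**Corollary 1.** If, in addition, $\rho_{k,t}\ge0$ and $\eta_t=\eta$, then
$$\varepsilon_T\le(1-\eta\lambda)^{JT}\varepsilon_0+\frac{2\sqrt\delta}{\lambda}\max_t\|\rho_t-\pi\|_1+\max_t\Big(\frac{2V_t}{\eta J\lambda}+\kappa\sum_k\rho_{k,t}r_{k,t}^2\Big)^{1/2}.$$

*Proof:* Take $\mathcal A_t=\emptyset$, and use $G_t=a^J\le1-\eta J\lambda/2$ and $\omega\le\eta JL/2$. ∎

The corresponding bound [7, Cor. 1] requires $\frac1{10L}\le\eta J<\frac1{2L}$ and always exceeds the initial gap.

**Remark 1.** Suppose that the stronger condition $\|\nabla F_k(\theta)-\nabla F(\theta)\|^2\le\delta$ holds for all $\theta$. Then (4) also holds with $G_t$, $C_t$, and $H_t$ replaced by $a_t^J$, $\eta_tJ\sum_k|\rho_{k,t}|(\sqrt\delta+Lr_{k,t})$, and $V_t$, so all weights give contraction (see Appendix B). For quadratic losses, however, this condition forces identical Hessians.

### B. Exact Stability Region

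We now show that $G_t$ cannot be reduced under Assumptions 1–3.

**Proposition 2.** Let $0<\eta_tJ\le1/L$, and suppose the phase of each $\rho_{k,t}$ does not depend on $t$. There are quadratic losses satisfying Assumptions 1–3 with $\mu=\delta=0$, and a point $\theta_0\ne\theta^\star$, such that
$$\|\mathbb E\theta_T-\theta^\star\|\ge\|\theta_0-\theta^\star\|\prod_{t=0}^{T-1}G_t\qquad\text{for all }T .$$
A time-invariant design keeps the expected optimality gap bounded on every instance if and only if $G<1$, that is,
$$\sum_k|\rho_k|<\beta^\star\triangleq\frac{2-(1-\eta\lambda)^J-(1-\eta L)^J}{(1-\eta\lambda)^J-(1-\eta L)^J}. \tag{5}$$

*Proof:* See Appendix C. ∎

For $J=1$, we have $\beta^\star=(\kappa+1)/(\kappa-1)$. If all weights have phase $\pm\phi$, then $\beta=1/\cos\phi$, and the condition becomes $\tan(\phi/2)<\kappa^{-1/2}$. For $\kappa=100$, the tolerance is about $11.4^\circ$.

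For general $J$, we have $\beta^\star-1=\frac{2}{\kappa-1}\sum_{n<J}a^n/[J]$ and $b^{J-1}\sum_{n<J}a^n\le[J]\le\sum_{n<J}a^n$. When $\eta J\le1/(2L)$, we have $b^J\ge1/2$, and hence
$$\frac{2}{\kappa-1}\le\beta^\star-1\le\frac4{\kappa-1}. \tag{6}$$

### C. Matching Lower Bounds

Fix a time-invariant design with $G\le1$, and let $M_T=\sum_{t<T}G^t$. Let $\chi_T>0$ solve
$$\chi_T=M_T\,\omega\sum_k|\rho_k|\,r_k\min\{1,r_k/\chi_T\}. \tag{7}$$
The solution exists and is unique, since the right side is positive, continuous, and nonincreasing in $\chi_T$. Define
$$\Xi_T=G^TR+M_T\Lambda+\sqrt{M_TV}+\chi_T .$$
Let $\mathcal E_T$ be the supremum of $\varepsilon_T$ over all losses and gradient errors satisfying Assumptions 1–3, and all $\theta_0$ with $\|\theta_0-\theta^\star\|\le R$. Let $\mathcal E_\infty$ be the supremum of $\limsup_T\varepsilon_T$. For $G<1$, define $\chi_\infty$ and $\Xi_\infty$ with $M_\infty=1/(1-G)$ and $G^\infty=0$.

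**Proposition 3.** Let $D\ge4$, $\max_k\pi_k\le2/3$, and $0<\eta J\le1/(2L)$. For every time-invariant design with $G\le1$ and every $T\ge1$,
$$\frac{\Xi_T}{174}\le\mathcal E_T\le3\,\Xi_T. \tag{8}$$
If $G<1$, the same holds for $T=\infty$.

*Proof:* See Appendix D. ∎

The constants are not optimized. They are independent of all system and learning parameters, including the distance to the stability boundary.

The four terms of $\Xi_T$ describe the initial error, the mismatch between weights and data fractions, the accumulated noise, and the bias from evaluating gradients away from the global model. Downlink noise enters the last two differently. In $V$ it is weighted by $|\rho_k|^2$, so it averages out over many devices. In $\chi_T$ it does not: if all $r_k=r$, then $\chi_T=r\min\{M_T\omega\beta,\sqrt{M_T\omega\beta}\}$ for every $K$.

By (2), Proposition 3 determines the worst-case optimality gap up to a factor $O(\kappa)$. In the long run, we can remove this factor when no device is strongly underweighted.

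**Proposition 4.** In the setting of Proposition 3, let $G<1$, and suppose $\pi_k\le A|\rho_k|$ for all $k$ and some $A\ge1$. There are absolute constants $c_1,c_2>0$ such that
$$c_1\lambda\,\Xi_\infty^2\le\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\big(\mathbb E[F(\theta_t)]-F^\star\big)\le c_2A\lambda\,\Xi_\infty^2,$$
where the supremum is over the same instances.

*Proof:* See Appendix E. ∎

**Remark 2.** Without a balance condition, the factor $L$ in (4) is needed. Suppose the devices with $\rho_k=0$ hold a fraction $w$ of the data. In the instances of Appendix D, replace their losses by $\frac L2\|\theta\|^2+\langle d_k,\theta\rangle$. Neither $\theta^\star$ nor the global iterates change, and the gap becomes at least $wL\varepsilon_T^2/2$.

## IV. Beamforming Design

### A. Divergence Under the Existing Objective

The design in [7] minimizes only the receiver-noise term of its bound. The following example shows that an exact minimizer can violate (5).

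Take receive beamforming only, with $N=1$, $K=2$, equal downlink gains, and equal power limits. Let the uplink channels have unit modulus and phases $\pm30^\circ$. The objective of [7] is then a positive combination of
$$\Big(\sum_k|\mathrm{Re}\,\rho_k|\Big)^2,\qquad\sum_k|\rho_k|^2=\frac{p_1+p_2}{p_1+p_2+\sqrt{p_1p_2}},\qquad\frac1{p_1+p_2+\sqrt{p_1p_2}} .$$
Full power at both devices minimizes all three terms, and it is the only minimizer of the last. It gives $\beta=2/\sqrt3$.

By (6), $\beta>\beta^\star$ whenever $\kappa\ge27$ and $\eta J\le1/(2L)$. The optimality gap then grows exponentially on the instance of Proposition 2, although both devices have the same minimizer. Silencing one device gives $\beta=1$ and a bounded gap on every instance.

### B. Receive Beamforming With a Performance Guarantee

Consider receive beamforming only, over static channels, with $\eta$, $\mathbf w^{\rm dl}$, and the powers fixed. Scaling $\mathbf w^{\rm ul}$ does not change (1), so we normalize it by $\sum_k\alpha_k=1$. Then $\rho$ is real-linear in $\mathbf w^{\rm ul}$, and $s_{\rm u}^2=D\sigma_{\rm u}^2\|\mathbf w^{\rm ul}\|^2/2$. For $X>0$, consider the constraints
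$$\Lambda\le X(1-G),\qquad V\le X^2(1-G),\qquad\omega\sum_k|\rho_k|r_k\min\{1,r_k/X\}\le X(1-G). \tag{9}$$
The left sides are convex in $\mathbf w^{\rm ul}$, and $1-G=1-\gamma-\omega\|\rho\|_1$ is concave. Thus (9) is a convex feasibility problem.

**Corollary 2.** Assume the conditions of Proposition 3 on $D$, $\pi$, and $\eta$. A stable receive beamformer exists if and only if (9) is feasible for some $X$. In that case, bisection on $X$ to within a factor of two yields a beamformer whose $\mathcal E_\infty$ is within an absolute constant factor of the infimum over all time-invariant receive beamformers.

*Proof:* Since $V>0$, (9) forces $G<1$. By the monotonicity in (7), it then states exactly that $\max\{M_\infty\Lambda,\sqrt{M_\infty V},\chi_\infty\}\le X$. This maximum lies in $[\Xi_\infty/3,\Xi_\infty]$, so (8) applies. Designs with $G\ge1$ have $\mathcal E_\infty=\infty$ by Appendix C. ∎

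## V. Conclusion

We have found the exact contraction factor and stability region of analog FL with complex aggregation weights. We have also determined its worst-case error up to absolute constants, which leads to a receive beamformer with a performance guarantee.

The upper bound allows any prescribed sequence of designs. The lower bounds require time-invariant phases for the contraction factor, and time-invariant designs for the full error. Tight bounds for a given sequence of varying phases, weights that adapt to the local models, and guarantees for the joint optimization over both links are not established here.

## Appendix A: Proof of Lemma 1

Let $\Delta=a-b=\eta(L-\lambda)$, and define
$$u(x)=\eta(\nabla f(x)-\lambda x),\qquad v(x)=\eta(Lx-\nabla f(x)),$$
so that $u(x)+v(x)=\Delta x$. The function $\hat f(x)=\eta\big(f(x)-f(0)-\frac\lambda2\|x\|^2\big)$ is convex and $\Delta$-smooth with gradient $u$. Hence [17, Thm. 2.1.5]
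$$\hat f(y)\ge\hat f(x)+\langle u(x),y-x\rangle+\tfrac1{2\Delta}\|u(y)-u(x)\|^2 .$$
With $\varphi=\Delta\hat f-\frac12\|u\|^2$, this reads $\varphi(y)\ge\varphi(x)+\langle u(x),v(y)-v(x)\rangle$. Write $u_n,v_n,\varphi_n$ for the values at $x_n$, and let $c_n=\langle u_n,v_n\rangle$. The pairs $(x,y)=(0,x_n)$, $(x_n,0)$, and $(x_n,x_i)$ give
$$0\le\varphi_n\le c_n,\qquad\langle u_n,v_i\rangle\le(c_n-\varphi_n)+\varphi_i. \tag{10}$$

Put $A_n=y_n^a-x_n$ and $B_n=x_n-y_n^b$. Then $A_0=B_0=0$, $A_{n+1}=aA_n+u_n$, and $B_{n+1}=bB_n+v_n$. We need a lower bound at $n=J$ on
$$I_n\triangleq\langle A_n,B_n\rangle=\Big\|\frac{y_n^a-y_n^b}2\Big\|^2-\Big\|x_n-\frac{y_n^a+y_n^b}2\Big\|^2 .$$
Since $I_1=c_0\ge0$, we may assume $J\ge2$, so that $b\ge1-1/J>0$.

For $n\ge1$, the definitions give $b^nA_n+a^nB_n=\Delta[n](x_n-z_n)$. Thus the vectors $u_n-b^nA_n/[n]$ and $v_n-a^nB_n/[n]$ sum to $\Delta z_n$, and their inner product is at most $\Delta^2\|z_n\|^2/4$. Expanding it gives
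$$\langle A_n,v_n\rangle\ge\frac{a^n}{[n]}I_n-\frac{a^n}{b^n}\langle u_n,B_n\rangle+\frac{[n]}{b^n}\Big(c_n-\frac{\Delta^2}4\|z_n\|^2\Big).$$
Substitute this into $I_{n+1}=abI_n+a\langle A_n,v_n\rangle+b\langle u_n,B_n\rangle+c_n$. Using $[n+1]=a[n]+b^n=b[n]+a^n$, we obtain
$$\frac{I_{n+1}}{a^n[n+1]}\ge\frac{I_n}{a^{n-1}[n]}+(ab)^{-n}\Big(c_n-\Delta\langle u_n,B_n\rangle-\frac{\Delta^2}4\|z_n\|^2\Big).$$
Summing over $n$ and inserting $B_n=\sum_{i<n}b^{n-1-i}v_i$ yields
$$\frac{I_J}{a^{J-1}[J]}\ge\sum_{n=0}^{J-1}\frac{c_n}{(ab)^n}-\Delta\sum_{0\le i<n<J}\frac{\langle u_n,v_i\rangle}{a^nb^{i+1}}-\frac{\Delta^2}4\sum_{n=1}^{J-1}\frac{\|z_n\|^2}{(ab)^n}. \tag{11}$$

Apply (10) to the middle sum. The total coefficient of $c_n-\varphi_n$ is $(ab)^{-n}\Delta\sum_{l<n}b^l\le(ab)^{-n}$, because $\Delta J\le1$. The total coefficient of $\varphi_i$ is at most $(ab)^{-i}\Delta(J-1)/(ba^{J-1})\le(ab)^{-i}$, because
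$$ba^{J-1}\ge1-\eta L-(J-1)\eta\lambda\ge(J-1)\Delta .$$
So the first sum in (11) dominates the middle one. As $\omega=\Delta[J]/2$, we are left with
$$I_J\ge-\omega^2\sum_{n=1}^{J-1}\frac{a^{J-1-n}b^n}{[J]}\,b^{-2n}\|z_n\|^2 .$$
Finally, $b^{-2n}\le(1-1/J)^{-2(J-1)}\le\exp(2)<8$, which proves (3). ∎

## Appendix B: Proof of Lemma 2

We omit the round index, write $e=\theta_t-\theta^\star$, and let $\mathbb E_t$ denote expectation given the history before round $t$.

*1) Local means:* Apply Lemma 1 with
$$f_k(x)=F_k(\theta^\star+x)-F_k(\theta^\star)-\langle d_k,x\rangle,\qquad x_n=\theta_k^n-\theta^\star,\qquad\xi_n=-\eta(d_k+\zeta_k^n).$$
The number $[n]$ is the average of $nx^{n-1}$ over $x\in[b,a]$. Since $b\ge1-1/J$, it is nondecreasing for $n\le J$. Therefore the coefficients of the $\xi_i$ lie in $[0,1]$, both in $z_n$ and inside the parentheses of
$$\frac{y_J^a-y_J^b}2=\omega\Big(e+n_k^{\rm dl}+\sum_{i=0}^{J-2}\frac{[J-1-i]}{[J]}\xi_i\Big).$$
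Let $\nu^2=\eta^2(J-1)(\mu+(J-1)\delta)$, and define
$$m_0=\frac\eta2\sum_{n<J}(a^n+b^n),\qquad m_1=\frac\eta2\sum_{n<J}(a^n-b^n),\qquad\vartheta=\frac{m_1}\omega\le\eta(J-1).$$
The noise terms are orthogonal in mean square. Hence $\mathbb E_t\|z_n\|^2\le\nu^2$ for $n<J$, and
$$\mathbb E_t\Big\|\frac{y_J^a-y_J^b}2\Big\|^2\le\omega^2\big(\|e\|^2-2\vartheta\langle e,d_k\rangle+s_k^2+\nu^2\big).$$
The weights $a^{J-1-n}b^n/[J]$ in (3) sum to at most one, and $(y_J^a+y_J^b)/2$ has mean $\gamma e-m_0d_k$. Since $r_k^2=s_k^2+9\nu^2$, Jensen's inequality gives
$$\bar x_k\triangleq\mathbb E_t[\theta_k^J-\theta^\star]=\gamma e-m_0d_k+\omega q_k,\qquad\|q_k\|^2\le\|e\|^2-2\vartheta\langle e,d_k\rangle+r_k^2. \tag{12}$$
Also $\vartheta\|d_k\|\le r_k$, so $\|q_k\|\le\|e\|+r_k$.

*2) Aggregated mean:* For $i=0,1$, let
$$C^{(i)}=m_i\sqrt\delta\,\|\rho-\pi\|_1+\omega\sum_{k\in\mathcal A}|\rho_k|r_k .$$
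Then $C^{(0)}+C^{(1)}\le C$, as $m_0+m_1\le\eta J$. Because $\sum_k\pi_kd_k=0$, both $\|\sum_k\rho_kd_k\|$ and $\|\sum_k|\rho_k|d_k\|$ are at most $\sqrt\delta\|\rho-\pi\|_1$. It follows that $m_1\|\sum_{k\notin\mathcal A}|\rho_k|d_k\|\le C^{(1)}$, and
$$\begin{aligned}
\Big\|\sum_k\rho_k\bar x_k\Big\|&\le C^{(0)}+\Big(\gamma+\omega\sum_{k\in\mathcal A}|\rho_k|\Big)\|e\|+\omega\sum_{k\notin\mathcal A}|\rho_k|\|q_k\|\\
&\overset{(a)}\le C^{(0)}+\sqrt G\Big(G\|e\|^2+2C^{(1)}\|e\|+\omega\sum_{k\notin\mathcal A}|\rho_k|r_k^2\Big)^{1/2}\\
&\le C^{(0)}+\big((G\|e\|+C^{(1)})^2+H-V\big)^{1/2}.
\end{aligned}$$
Step $(a)$ uses (12) and the Cauchy–Schwarz inequality, with nonnegative weights whose total is $G$.

*3) Variance:* Let $\hat\theta_k^n$ be exact gradient descent on $F_k$ from $\theta_t$. A gradient step is nonexpansive, so
$$\mathbb E_t\|\theta_k^n-\hat\theta_k^n\|^2\le s_k^2+\eta^2n\mu. \tag{13}$$
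The local models are conditionally independent. Thus the conditional variance of $\theta_{t+1}$ is at most $V$. Adding it to the squared mean and applying Minkowski's inequality gives
$$\varepsilon_{t+1}\le C^{(0)}+\big((G\varepsilon_t+C^{(1)})^2+H\big)^{1/2}\le GX+C+\sqrt{G^2Y+H}.\qquad∎$$

*Proof of Remark 1:* By (13) and smoothness, $\|\mathbb E_t\theta_k^J-\hat\theta_k^J\|\le\eta JLr_k$. By nonexpansiveness, $\hat\theta_k^J$ is within $\eta J\sqrt\delta$ of the result of $J$ exact steps on $F$ from $\theta_t$. That point is common to all devices and lies within $a^J\|e\|$ of $\theta^\star$. Hence $\|\sum_k\rho_k\bar x_k\|\le a^J\|e\|+\eta J\sum_k|\rho_k|(\sqrt\delta+Lr_k)$, and step 3 applies as before. ∎

## Appendix C: Proof of Proposition 2

Let $\phi_k$ be the phase of $\rho_k$, chosen arbitrarily if $\rho_k=0$. The map $S_kz=\mathrm e^{-j\phi_k}z^*$ is a reflection of $\mathbb C=\mathbb R^2$, so it is self-adjoint and $S_k^2=I$. For $b\le b'\le a'\le a$, define
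$$U_k=\frac{a'+b'}2I+\frac{a'-b'}2S_k,\qquad Q_k(z)=\frac{\langle z,(I-U_k)z\rangle}{2\eta}.$$
The quadratic $Q_k$ has curvatures $(1-a')/\eta$ and $(1-b')/\eta$, and a gradient step on it is $U_k$. Since $\rho_kS_kz=|\rho_k|z^*$,
$$\mathrm{Re}\{\rho_kU_k^nz\}=\mathrm{Re}\Big\{\Big(\frac{a'^n+b'^n}2\rho_k+\frac{a'^n-b'^n}2|\rho_k|\Big)z\Big\}. \tag{14}$$

Take $(a',b')=(a,b)$, for which $Q_k$ does not depend on $\eta$. Let $F_k$ be the sum of $Q_k$ over the $D/2$ complex coordinates, with exact gradients. Then $\theta^\star=0$ and $d_k=0$. Summing (14) over $k$ with $n=J$ gives
$$\mathrm{Re}\,\theta_{t+1}=G_t\,\mathrm{Re}\,\theta_t+\text{independent zero-mean noise}. \tag{15}$$
A nonzero real $\theta_0$ proves the first claim.

For a time-invariant design with $G\ge1$, the uplink noise in (15) alone gives $\varepsilon_T^2\ge Ts_{\rm u}^2/2$. By (2), the gap is unbounded. For $G<1$, it is bounded by (4). Finally, $G<1$ is equivalent to $\beta<(1-\gamma)/\omega$, which is (5). ∎

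## Appendix D: Proof of Proposition 3

Write $M=M_T$ and $\chi=\chi_T$. We use $b^n\ge1/2$ for $n\le J$ throughout.

*1) Upper bound:* Let $\mathcal A=\{k:r_k>\chi\}$. By (7),
$$M\omega\sum_{k\in\mathcal A}|\rho_k|r_k\le\chi,\qquad M\omega\sum_{k\notin\mathcal A}|\rho_k|r_k^2\le\chi^2. \tag{16}$$
As $G\le1$, (4) gives $\varepsilon_T\le G^TR+M\Lambda+2\chi+\sqrt{MV+\chi^2}\le3\Xi_T$.

*2) Lower bound for the first three terms:* Start from the instance in (15), with $\theta_0=(R,0,\dots,0)$. Choose complex numbers $o_k$ of modulus one such that $(\rho_k-\pi_k)o_k=|\rho_k-\pi_k|$. On the first complex coordinate, add to $F_k$ a linear term with gradient
$$d_k=-\frac{\sqrt\delta}2\Big(o_k-\sum_i\pi_io_i\Big),$$
and use gradient errors $\pm\sqrt\mu\,\mathrm e^{-j\phi_k}$ with independent fair signs. Then $\sum_k\pi_kd_k=0$ and $|d_k|^2\le\delta$, so $\theta^\star=0$ and Assumptions 1–3 hold.

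By (14), the first coordinate of (15) gains the constant
$$-\mathrm{Re}\sum_k(m_0\rho_k+m_1|\rho_k|)d_k\ge\Big(\frac{m_0}2-m_1\Big)\sqrt\delta\,\|\rho-\pi\|_1\ge\frac\Lambda8,$$
where we used $m_0/2-m_1=\frac\eta4\sum_{n<J}(3b^n-a^n)\ge\eta J/8$.

For all admissible $a',b'$ and all $n\le J$, the coefficient of $z$ in (14) has modulus at least $b'^n|\rho_k|\ge|\rho_k|/2$. Likewise,
$$\mathrm{Re}\{\rho_kU_k^n\mathrm e^{-j\phi_k}\}\ge|\rho_k|/2. \tag{17}$$
The noise in (15) therefore has total variance at least
$$\frac{s_{\rm u}^2}{2}+\sum_k|\rho_k|^2\Big(\frac{s_k^2}{8}+\frac{\eta^2J\mu}{4}\Big)\ge \frac V8 .$$
Since $\sum_{t<T}G^{2t}=M(1+G^T)/(1+G)\ge M/2$, the mean and variance of $\mathrm{Re}\,\theta_T$ give
$$\mathcal E_T\ge\max\Big\{G^TR+\frac{M\Lambda}8,\ \frac{\sqrt{MV}}4\Big\}. \tag{18}$$

*3) An instance for the last term:* We use a change of curvature to turn zero-mean perturbations into a bias, an idea from [13], [14]. Here the bias must also point in the slow direction of (15) and use up only a controlled part of the stability margin. Let
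$$\psi_k=\min\{1,r_k/\chi\},\qquad\ell=\frac\omega{\eta J}\le\frac{L-\lambda}2 .$$
Define $U_k$ and $Q_k$ using $a'=(a^J-\omega\psi_k^2)^{1/J}$ and $b'=(b^J+\omega\psi_k^2)^{1/J}$. The map $x\mapsto x^J$ is $J$-Lipschitz on $[0,1]$, so the curvatures of $Q_k$ lie in $[\lambda+\ell\psi_k^2,\,L-\ell\psi_k^2]$. Next, let
$$\Psi(x,y)=\tfrac14\big[(y+x)|y+x|+(y-x)|y-x|\big].$$
Its gradient is 1-Lipschitz, as is seen in the coordinates $(y\pm x)/\sqrt2$. It satisfies $\partial_y\Psi=\max\{|x|,|y|\}$ and $|\partial_x\Psi|\le|x|$.

Form $B=\lfloor D/4\rfloor\ge D/6$ blocks, each consisting of two complex coordinates $z$ and $x+jx'$. A leftover coordinate receives the loss $\frac\lambda2|\cdot|^2$. Since $\max_k\pi_k\le2/3$, the devices can be split into two groups with data fractions in $[1/3,2/3]$. Giving the groups opposite signs, we obtain real numbers $\hat d_k$ with
$$\sum_k\pi_k\hat d_k=0,\qquad\tfrac12\sqrt{\delta/B}\le|\hat d_k|\le\sqrt{\delta/B}.$$
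On each block, device $k$ has the loss
$$Q_k(z)+\frac{L+\lambda}4(x^2+x'^2)-\ell\,\Psi\big(x,\psi_k\mathrm{Re}\{\mathrm e^{j\phi_k}z\}\big)+\hat d_kx,$$
with gradient errors $\zeta_n=\pm\sqrt{\mu/B}$ in the $x$ coordinate, again with independent fair signs. The $\Psi$ term changes the curvature bounds by at most $\ell$ in $x$ and $\ell\psi_k^2$ in $z$. Thus Assumptions 1–3 hold with $\theta^\star=0$. We set $\theta_0=0$.

*4) Size of the local perturbations:* Fix a device, a block, and a round. The local iterates satisfy $|x_{n+1}-x_n+\eta(\hat d_k+\zeta_n)|\le\eta L|x_n|$. Hence $Y_n=x_0-\eta\sum_{i<n}(\hat d_k+\zeta_i)$ satisfies
$$\sum_{n<J}|Y_n|\le(1+\eta JL)\sum_{n<J}|x_n|\le\frac32\sum_{n<J}|x_n| .$$
Let $\bar Y=\frac{\sqrt B}J\sum_{n<J}\mathbb E_t|Y_n|$. If $W$ is symmetric with $\mathbb EW^4\le3(\mathbb EW^2)^2$, then $\mathbb E|c+W|\ge\mathbb E|W|\ge(\mathbb EW^2/3)^{1/2}$ for every $c$, by symmetry and Hölder's inequality. We obtain three bounds.

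- Taking $W$ to be the downlink noise in $x_0$, of variance $s_k^2/D$, gives $\bar Y^2\ge s_k^2/18$.
- Taking $W=\eta\sum_{i<n}\zeta_i$ and using $\frac1J\sum_{n<J}\sqrt n\ge\frac12\sqrt{J-1}$ gives $\bar Y^2\ge\eta^2(J-1)\mu/12$.
- Jensen's inequality and pairing $n$ with $J-1-n$ give $\bar Y\ge\frac{\eta\sqrt B|\hat d_k|}{J}\sum_{n<J}|n-\frac{J-1}2|\ge\eta(J-1)\sqrt\delta/8$.

Therefore $r_k^2\le(18+108+576)\bar Y^2\le27^2\bar Y^2$, and
$$\frac1J\sum_{n<J}\mathbb E_t|x_n|\ge\frac{2r_k}{81\sqrt B}. \tag{19}$$

*5) Accumulation of the bias:* The local $z$ iterates obey $z_{n+1}=U_kz_n+P_n\mathrm e^{-j\phi_k}$ with real $P_n\ge(\omega/J)\psi_k|x_n|$. Let $Z_t$ be the expected real part of the global $z$ coordinate. By (14), (17), (19), and (7),
$$Z_{t+1}\ge G'Z_t+\frac{\omega\sum_k|\rho_k|\psi_kr_k}{81\sqrt B}=G'Z_t+\frac\chi{81\sqrt B\,M},$$
where $G'=G-\omega\sum_k|\rho_k|\psi_k^2\ge\gamma>0$.

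As $\psi_k\le r_k/\chi$, (7) gives $G-G'\le1/M$. With $M'=\sum_{t<T}G'^t$, we have
$$M-M'=(G-G')\sum_{i+l\le T-2}G^iG'^l\le(G-G')MM'\le M' .$$
Thus $M'\ge M/2$, and $Z_T\ge\chi/(162\sqrt B)$ in each of the $B$ blocks. So $\mathcal E_T\ge\chi/162$. Together with (18), this gives $\Xi_T\le(8+4+162)\mathcal E_T$.

For $T=\infty$, choose $\mathcal A$ and $\psi_k$ from $\chi_\infty$ and let the number of rounds grow in the same inequalities. This also shows that $\liminf_T\varepsilon_T\ge\Xi_\infty/174$ on one of the two instances. ∎

## Appendix E: Proof of Proposition 4

Write $\Xi=\Xi_\infty$ and $\bar\eta=\eta J$. The lower bound follows from (2) and the last sentence of Appendix D. For $\kappa\le41$, the upper bound follows from (2) and (8), so assume $\kappa>41$.

By (6), $\beta\le1.1$ and
$$\sum_k|\rho_k|\,|\mathrm e^{j\phi_k}-1|^2=2(\beta-1)=O(\lambda/L). \tag{20}$$
Moreover, $\omega\ge\bar\eta(L-\lambda)/4\ge\bar\eta L/5$ and $1-G\le1-a^J\le\bar\eta\lambda$. Hence (16) and the definition of $\Xi$ give
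$$L\sum_{k\in\mathcal A}|\rho_k|r_k\le5\lambda\Xi,\quad L\sum_{k\notin\mathcal A}|\rho_k|r_k^2\le5\lambda\Xi^2,\quad\Big\|\sum_k\rho_kd_k\Big\|\le\lambda\Xi,\quad V\le\bar\eta\lambda\Xi^2. \tag{21}$$

We use the notation of Appendix B. Let $\bar g_k=\frac1J\sum_{n<J}\mathbb E_t\nabla f_k(x_n)$, so that $\bar x_k=e-\bar\eta(\bar g_k+d_k)$. Let $x_n^\circ$ be exact gradient descent on $f_k$ from $e$. By (13) and nonexpansiveness, for $n<J$,
$$\mathbb E_t\|x_n-x_n^\circ\|^2\le2(s_k^2+\eta^2n\mu)+2\eta^2n^2\delta\le2r_k^2 .$$
Also $\|\nabla f_k(x_n^\circ)\|^2\le2Lf_k(x_n^\circ)\le2Lf_k(e)$. Since $\bar\eta L\le1/2$, this implies $\frac1J\sum_{n<J}\|x_n^\circ-e\|^2\le f_k(e)/(6L)$.

Smoothness, convexity, and $f_k(0)=0$ give $\langle e,\nabla f_k(x)\rangle\ge f_k(e)-\frac L2\|x-e\|^2$ for every $x$. We apply this either at $x_n$, or at $x_n^\circ$ together with the Lipschitz continuity of $\nabla f_k$. With the preceding estimates, we get
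$$\langle e,\bar g_k\rangle\ge\tfrac56f_k(e)-2Lr_k\min\{r_k,\|e\|\},\qquad\|\bar g_k\|\le\sqrt{2Lf_k(e)}+\sqrt2Lr_k. \tag{22}$$

Let $\Phi=\sum_k|\rho_k|f_k(e)$, $W^2=\lambda(\|e\|^2+\Xi^2)$, and $\bar g=\sum_k\rho_k(\bar g_k+d_k)$. We now use (20)–(22). Terms in $r_k$ with $k\in\mathcal A$ are bounded directly by (21), and the remaining sums by (21) and the Cauchy–Schwarz inequality. This gives
$$\sum_k|\rho_k|\langle e,\bar g_k\rangle\ge\tfrac56\Phi-O(W^2),\qquad\sum_k|\rho_k|\,|\mathrm e^{j\phi_k}-1|\,\|\bar g_k\|=O\big(\sqrt{\lambda\Phi}+\lambda\Xi\big).$$
Writing $\rho_k=|\rho_k|+|\rho_k|(\mathrm e^{j\phi_k}-1)$, we obtain the first inequality below. The second follows from (21) and (22) in the same way:
$$\langle e,\bar g\rangle\ge\tfrac56\Phi-O(W\sqrt\Phi+W^2),\qquad\sqrt{\bar\eta}\,\|\bar g\|\le\sqrt{2\bar\eta L\beta\Phi}+O(W).$$
Since $2\bar\eta L\beta\le1.1$ and $5/3-1.1>1/2$, Young's inequality yields
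$$\mathbb E_t\|\theta_{t+1}-\theta^\star\|^2\le\|e-\bar\eta\bar g\|^2+V\le\|e\|^2-\frac{\bar\eta}2\Phi+O(\bar\eta W^2).$$
Take expectations, average over $t<T$, and use $\limsup_t\varepsilon_t\le3\Xi$. The long-run average of $\mathbb E\Phi$ is then $O(\lambda\Xi^2)$. Finally, $F(\theta_t)-F^\star=\sum_k\pi_kf_k(e)\le A\Phi$. ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[4] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," *IEEE Trans. Wireless Commun.*, 2022.

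[5] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," *IEEE Trans. Cogn. Commun. Netw.*, 2022.

[6] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406, 2023.

[7] C. Zhang, M. Dong, B. Liang, A. Afana, and Y. Ahmed, "Improving wireless federated learning via joint downlink-uplink beamforming over analog transmission," arXiv:2502.02034, 2025.

[8] Y. Shao, D. Gündüz, and S. C. Liew, "Federated edge learning with misaligned over-the-air computation," *IEEE Trans. Wireless Commun.*, 2022.

[9] M. Dahl and E. G. Larsson, "Over-the-air federated learning with phase noise: Analysis and countermeasures," arXiv:2401.08183, 2024.

[10] X. Ma, S. Zehtabi, T. Kim, and C. G. Brinton, "Error analysis for over-the-air federated learning under misaligned and time-varying channels," arXiv:2508.20277, 2025.

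[11] X. Ma, S. Zehtabi, Y. Zou, T. Kim, and C. G. Brinton, "Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI," arXiv:2607.16983, 2026.

[12] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[13] B. Woodworth *et al.*, "Is local SGD better than minibatch SGD?" in *Proc. ICML*, 2020.

[14] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

[15] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[16] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

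[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, 2017.

[19] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.
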